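# A Short Proof of the Duality Gap Bound for Model-Based Domain Generalization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Model-based domain generalization replaces a learning problem with infinitely many invariance constraints by an empirical dual problem. The main theorem of Robey, Pappas, and Hassani bounds the difference between the two optimal values. We give a short proof of this bound that tests the empirical Lagrangian at one predictor and at one multiplier. The printed statement needs a correction: it allows arbitrary training domains, and in that generality it is false. We prove it for arbitrary training domains with one additional term, which we show to be necessary. We also prove the printed inequality, with no additional term, for every training set that contains a suitable finite set of domains. In both results the approximation error no longer depends on a dual variable.

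## 1 Introduction

A classifier trained in a few environments is often deployed in many others. Robey, Pappas, and Hassani [1] model this situation by a map that transports data between environments, and they ask for the best predictor that is invariant to this map. Their algorithm works with a Lagrangian dual built from a parametric class, $N$ samples, and finitely many training domains. Its justification is the data-dependent duality gap theorem [1, Theorem 5.3], which compares the optimal invariant risk $P^\star$ with the empirical dual value $\hat D$:

$$
|P^\star-\hat D|\le L\gamma+\epsilon k\big(1+\|\lambda^\star_{\rm pert}\|_{L^1}\big)+O\big(\sqrt{\log(N)/N}\big). \tag{1}
$$

Here $\gamma$ is the margin allowed in the constraints, $\epsilon$ is the accuracy of the parameterization, $L$ and $k$ are Lipschitz constants, and $\lambda^\star_{\rm pert}$ is an optimal multiplier for the problem with margin $\gamma-k\epsilon$.

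The argument in [1] passes through a parameterized population dual and a tightened primal problem. It invokes semi-infinite strong duality twice and then applies complementary slackness to two nonconvex problems. We show that all of this can be removed. Exactly invariant predictors leave the whole margin $\gamma$ unused, so their parametric approximations are already feasible on a large sample. This bounds $\hat D$ from above. One supporting hyperplane in finite dimension bounds it from below.

The direct argument also exposes an error. Nothing in the hypotheses of (1) connects the training domains to the unseen ones, and **as printed, (1) is false**. Our results depart from the printed theorem only as far as is needed to repair this.

**Contributions.**

- We give a short proof that $|P^\star-\hat D|\le\max\{L\gamma+\Delta,\,L_\ell\epsilon\}+O(\sqrt{\log(N)/N})$ under the hypotheses of [1]. Here $L_\ell\le k$, and $\Delta$ is the decrease in optimal risk when the unseen constraints are dropped (Theorem 4.3).
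- We give a counterexample to (1), and we show that $\Delta$ is part of the true gap in every instance (Propositions 3.2 and 5.1).
- We prove (1) itself, without the multiplier term, whenever the training domains include a certain finite set. Such a set always exists (Theorem 5.2).

## 2 Related work

**Empirical duality gaps.** The proof in [1] adapts that of Chamon et al. [2], which splits the error into a parameterization gap and an empirical gap. Zhang et al. [3] use the same scheme for domain generalization. Later work treats nonconvex losses [4], assuming strict feasibility of both the population and the empirical problem, and equality constraints [5]. Closest to our argument are two recent papers. Boero et al. [6] point out that uniform convergence of the Lagrangian is needed only at the population multiplier. Rahimi et al. [7] derive empirical feasibility from population slack. We use both ideas. These analyses compare the empirical dual with a population dual, whereas we compare it directly with the primal value. The papers [4–7] also cover settings, such as nonconvex losses, that neither [1] nor this note considers.

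**Convex and stochastic programming.** Our tools are classical. Multipliers are subgradients of the value function [8], and a strictly feasible point bounds their norm [9]. Shifting the level of a constraint to absorb sampling error is standard in sample average approximation [10], as is discretization in semi-infinite programming [11]. The simplification here comes from applying them to an exactly invariant target, for which the margin pays for the approximation error and the sampling error together.

## 3 The model-based problem and its empirical dual

### 3.1 Formulating the two problems

Let $(X,Y)$ be a random instance and label, and let $G:\mathcal X\times\mathcal E_{\rm all}\to\mathcal X$ be a domain transformation model. Let $\mathcal E_{\rm train}\subseteq\mathcal E_{\rm all}$ consist of $m$ domains, with $1\le m<\infty$. Let $\mathcal F$ be a convex set of measurable predictors with values in $[0,1]^K$, representing class probabilities. For a loss $\ell$ and a discrepancy $d$, write

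$$
R(f)=\mathbb E\,\ell(f(X),Y),\qquad \mathcal L^e(f)=\mathbb E\,d\big(f(X),f(G(X,e))\big),\qquad \|f\|=\mathbb E\|f(X)\|_\infty .
$$

The target $P^\star$ is the infimum of $R$ over the *invariant* predictors, that is, those $f\in\mathcal F$ with $f(X)=f(G(X,e))$ almost surely for each $e\in\mathcal E_{\rm all}$. For $s\ge0$, define

$$
\begin{aligned}
P^\star(s)&=\inf\{R(f): f\in\mathcal F,\ \mathcal L^e(f)\le s\ \text{ for all } e\in\mathcal E_{\rm all}\},\\
P_{\rm tr}(s)&=\inf\{R(f): f\in\mathcal F,\ \mathcal L^e(f)\le s\ \text{ for all } e\in\mathcal E_{\rm train}\}.
\end{aligned}
$$

Fix $\epsilon>0$ and an *$\epsilon$-parameterization* of $\mathcal F$. This is a parametric class $\mathcal A_\epsilon\subseteq\mathcal F$ such that each $f\in\mathcal F$ has some $g\in\mathcal A_\epsilon$ with $\|f-g\|\le\epsilon$. Let $\hat R$ and $\hat{\mathcal L}^e$ be the empirical versions of $R$ and $\mathcal L^e$ on $N$ independent copies of $(X,Y)$. For a margin $\gamma>0$, the empirical dual value is

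$$
\hat D=\sup_{\lambda\in[0,\infty)^m}\ \inf_{g\in\mathcal A_\epsilon}\hat\Lambda(g,\lambda),\qquad
\hat\Lambda(g,\lambda)=\hat R(g)+\sum_{e\in\mathcal E_{\rm train}}\lambda_e\big(\hat{\mathcal L}^e(g)-\gamma\big).
$$

This is $D^\star_{\epsilon,N,\mathcal E_{\rm train}}(\gamma)$ in [1], with the factor $1/m$ absorbed into $\lambda$.

### 3.2 Formal assumptions

The following assumption is in force throughout.

**Assumption 3.1.**

(i) The functions $\ell(\cdot,y)$ and $d$ are convex with values in $[0,B]$, and $d(p,q)=0$ if and only if $p=q$.

(ii) There are $L_\ell,L_d>0$ such that, for all $f,g\in\mathcal F$ and all $x,y,e$,

$$
\begin{aligned}
|\ell(f(x),y)-\ell(g(x),y)|&\le L_\ell\|f(x)-g(x)\|_\infty,\\
\big|d\big(f(x),f(G(x,e))\big)-d\big(g(x),g(G(x,e))\big)\big|&\le L_d\|f(x)-g(x)\|_\infty .
\end{aligned}
$$

(iii) The margin satisfies $\gamma>L_d\epsilon$.

(iv) The function $P^\star(\cdot)$ is finite and $L$-Lipschitz on $[0,\infty)$.

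(v) The class $\mathcal A_\epsilon$ has finite VC-dimension: in each output coordinate, the subgraphs of its members have VC-dimension at most $V$.

Set $k=\max\{L_\ell,L_d\}$. These are the hypotheses of [1, Assumption B.1 and Appendix B.5], except that (iii) is weaker. In its place, [1] requires a predictor with $\mathcal L^e(f)<\gamma-k\epsilon$ for all $e$, which implies (iii) because $\mathcal L^e\ge0$. Convexity of $\mathcal F$ is implicit in [1], where the relaxed problem is treated as a convex program. Remark A.2 covers the other common reading of (v).

By (i) we have $P^\star(0)=P^\star$, so by (iv) an invariant predictor exists.

Randomness enters only through

$$
\zeta=\sup_{g\in\mathcal A_\epsilon}\max\Big\{|\hat R(g)-R(g)|,\ \max_{e\in\mathcal E_{\rm train}}|\hat{\mathcal L}^e(g)-\mathcal L^e(g)|\Big\}.
$$

Standard VC theory gives $\zeta=O(\sqrt{\log(N)/N})$ with probability at least $1-\delta$ (Lemma A.1). Here and below, $O(\cdot)$ refers to $N\to\infty$ with $\delta$ and all other data fixed.

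### 3.3 Challenges in bounding the gap

Three obstacles separate $\hat D$ from $P^\star$.

**(C1) Unbounded multipliers.** The supremum over $\lambda$ can magnify small errors in the constraints without limit.

**(C2) Nonconvexity.** The class $\mathcal A_\epsilon$ need not be convex, so strong duality and complementary slackness may fail on it.

**(C3) Unseen domains.** The value $P^\star$ depends on constraints that do not appear in $\hat D$.

Section 4 removes the first two obstacles. The third cannot be removed for arbitrary training sets.

**Proposition 3.2 (Counterexample).** There is an instance satisfying all hypotheses of [1, Theorem 5.3] in which $P^\star-\hat D=1/2$ almost surely for every $N$, while the right side of (1) is at most $0.035+O(\sqrt{\log(N)/N})$.

The step that fails in [1] is Proposition B.2, whose proof compares the optimizers of two problems as though each were feasible for the other. What it overlooks is the *coverage gap*

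$$
\Delta=P^\star(\gamma)-P_{\rm tr}(\gamma)\ \ge\ 0 .
$$

## 4 A direct bound on the duality gap

We bound $\hat D$ on each side by a deterministic inequality. The proofs are in Appendices B.1–B.3.

### 4.1 Addressing (C1) by spending the margin

At an empirically feasible predictor, every multiplier term is nonpositive. The size of $\lambda$ is then irrelevant.

**Proposition 4.1 (One predictor).** If $s\ge0$ and $s+L_d\epsilon+\zeta\le\gamma$, then $\hat D\le P_{\rm tr}(s)+L_\ell\epsilon+\zeta$.

### 4.2 Addressing (C2) by fixing one multiplier

A lower bound on the Lagrangian over the convex set $\mathcal F$ also holds over its subset $\mathcal A_\epsilon$. Put

$$
\kappa=\frac{P_{\rm tr}(0)-P_{\rm tr}(\gamma)}{\gamma}\in[0,B/\gamma].
$$

**Proposition 4.2 (One multiplier).** On every sample, $\hat D\ge P_{\rm tr}(\gamma)-(1+\kappa)\zeta$.

### 4.3 Combining the two bounds

**Theorem 4.3 (Data-dependent duality gap).** On every sample with $\zeta\le\gamma-L_d\epsilon$,

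$$
-L\gamma-\Delta-(1+L+\Delta/\gamma)\,\zeta\ \le\ \hat D-P^\star\ \le\ L_\ell\epsilon+\zeta. \tag{2}
$$

Consequently, for each $\delta\in(0,1)$ and all large $N$, with probability at least $1-\delta$,

$$
|P^\star-\hat D|\le\max\{L\gamma+\Delta,\ L_\ell\epsilon\}+O\big(\sqrt{\log(N)/N}\big). \tag{3}
$$

Thus the upper bound on $\hat D$ claimed in (1) holds for every training set. The full inequality (1) holds whenever $\Delta\le\epsilon k(1+\|\lambda^\star_{\rm pert}\|_{L^1})$. When $\Delta=0$, (3) is sharper than (1): the multiplier disappears and the sum becomes a maximum. In that case (3) also implies the variant in [1, Appendix B.5], whose middle term is $(L_\ell+2L_d)\epsilon$.

## 5 Addressing (C3): the role of the training domains

The same two propositions identify what the empirical dual estimates.

**Proposition 5.1 (Necessity of the coverage gap).** On every sample with $\zeta\le\gamma-L_d\epsilon$,

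$$
|\hat D-P_{\rm tr}(\gamma)|\le(1+\kappa)(k\epsilon+\zeta).
$$

In particular, $P^\star-\hat D\ge\Delta-(1+\kappa)(k\epsilon+\zeta)$.

Neither $\Delta$ nor $\kappa$ depends on $\epsilon$ or $N$. Hence richer models and more samples cannot remove $\Delta$ from (3). Adding domains does help, and finitely many always suffice, even when $\mathcal E_{\rm all}$ is infinite.

**Theorem 5.2 (The printed bound).** There is a finite set $\mathcal E_0\subseteq\mathcal E_{\rm all}$, independent of $N$ and $\delta$, with the following property. For every finite $\mathcal E_{\rm train}\supseteq\mathcal E_0$, each $\delta\in(0,1)$, and all large $N$, with probability at least $1-\delta$,

$$
|P^\star-\hat D|\le L\gamma+L_\ell\epsilon+O\big(\sqrt{\log(N)/N}\big).
$$

In particular, (1) holds.

This adds no hypothesis on $G$, $\mathcal F$, or $\mathcal E_{\rm all}$. It is an existence statement: $\mathcal E_0$ depends on the instance, including the data distribution and the parameterization.

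## 6 Conclusion

The duality gap of model-based domain generalization is controlled by one feasible predictor, one supporting hyperplane, and uniform convergence. The resulting bound has no multiplier in its approximation term. It also isolates the cost of unseen domains, which the original statement omits and which a suitable finite training set makes negligible.

## Appendix A. Uniform convergence

Like [1], we rely on classical VC theory, with the usual convention that suprema are measurable. Since we need it for the constraints as well as for the risk, we spell out the reduction. It uses two facts.

- **Covering numbers** [12]. Suppose a class of $[0,1]$-valued functions has subgraphs of VC-dimension at most $V$. Then for every probability measure $Q$ and $r\in(0,1]$, it has an $r$-net in $L^1(Q)$ of size at most $C_Vr^{-V}$, where $C_V$ depends only on $V$.
- **Pollard's inequality** [13, Theorem 29.1]. Suppose a class of $[0,B]$-valued functions has an $r$-net of size at most $n(r)$ in every $L^1(Q)$. Then the probability that some empirical mean differs from its expectation by more than $t$ is at most $8\,n(t/8)\exp(-Nt^2/(128B^2))$.

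**Lemma A.1.** For each $\delta\in(0,1)$, we have $\zeta=O(\sqrt{\log(N)/N})$ with probability at least $1-\delta$.

*Proof.* Fix $Q$, take an $r$-net in each output coordinate, and group the members of $\mathcal A_\epsilon$ by their nearest net points. There are at most $(C_Vr^{-V})^K$ groups, and $\mathbb E_Q\|f-g\|_\infty\le2Kr$ within each. By (ii), one representative per group gives a $2Kkr$-net for each of the $m+1$ loss classes defining $\zeta$. Pollard's inequality and a union bound give

$$
\mathbb P(\zeta>t)\le C(m+1)\,t^{-KV}\exp\big(-Nt^2/(128B^2)\big)
$$

for small $t$, with $C$ depending only on $K,V,k$. Take $t=c\sqrt{\log(N)/N}$ with $c$ large. ∎

**Remark A.2.** One may instead measure VC-dimension on the sets $\{h>b\}$, where $b\in[0,B]$ and $h$ ranges over a loss class, as in [4]. If this is finite for each of the $m+1$ classes, Lemma A.1 follows by applying the two facts to the indicators of these sets and writing $h=\int_0^B\mathbf 1\{h>b\}\,db$. Theorem 4.3 therefore holds under this reading too.

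## Appendix B. Omitted proofs

### B.1 Proof of Proposition 4.1

**Claim.** If $s\ge0$ and $s+L_d\epsilon+\zeta\le\gamma$, then $\hat D\le P_{\rm tr}(s)+L_\ell\epsilon+\zeta$.

*Proof.* Let $f$ be feasible for $P_{\rm tr}(s)$, and choose $g\in\mathcal A_\epsilon$ with $\|f-g\|\le\epsilon$. By (ii), each training domain satisfies

$$
\hat{\mathcal L}^e(g)\le\mathcal L^e(f)+L_d\epsilon+\zeta\le\gamma .
$$

Hence, for every $\lambda\ge0$,

$$
\hat\Lambda(g,\lambda)\le\hat R(g)\le R(f)+L_\ell\epsilon+\zeta .
$$

The right side therefore bounds $\hat D$. Take the infimum over $f$. ∎

### B.2 Proof of Proposition 4.2

**Claim.** On every sample, $\hat D\ge P_{\rm tr}(\gamma)-(1+\kappa)\zeta$.

*Proof.* For $u\in[0,\infty)^m$, let

$$
v(u)=\inf\{R(f):f\in\mathcal F,\ \mathcal L^e(f)\le u_e\ \text{ for all } e\in\mathcal E_{\rm train}\},
$$

so that $v(s\mathbf 1)=P_{\rm tr}(s)$. This function is nonincreasing in each coordinate. It is finite because an invariant predictor exists, and convex because $\mathcal F$, $R$, and the $\mathcal L^e$ are convex. A finite convex function has a supporting hyperplane at each interior point of its domain [8, Theorem 23.4]. So some $\lambda\in\mathbb R^m$ satisfies

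$$
v(u)+\langle\lambda,\,u-\gamma\mathbf 1\rangle\ge P_{\rm tr}(\gamma)\qquad\text{for all }u\ge0 .
$$

We substitute three values of $u$.

1. Taking $u=\gamma\mathbf 1$ plus a coordinate vector gives $\lambda\ge0$, by monotonicity.
2. Taking $u=0$ gives $\|\lambda\|_1\le\kappa$.
3. For $g\in\mathcal A_\epsilon$, take $u_e=\mathcal L^e(g)$. Since $v(u)\le R(g)$, this gives $R(g)+\sum_e\lambda_e(\mathcal L^e(g)-\gamma)\ge P_{\rm tr}(\gamma)$.

Replacing expectations by empirical means in the last inequality costs at most $(1+\|\lambda\|_1)\zeta$. Thus $\hat\Lambda(g,\lambda)\ge P_{\rm tr}(\gamma)-(1+\kappa)\zeta$ for all $g\in\mathcal A_\epsilon$. ∎

### B.3 Proof of Theorem 4.3

*Proof.* Proposition 4.1 with $s=0$ gives the upper bound in (2), because $P_{\rm tr}(0)\le P^\star$. By (iv),

$$
P^\star-P_{\rm tr}(\gamma)=P^\star(0)-P^\star(\gamma)+\Delta\le L\gamma+\Delta .
$$

In particular $\kappa\le L+\Delta/\gamma$, and Proposition 4.2 gives the lower bound in (2). By Lemma A.1 and (iii), for large $N$ we have, with probability at least $1-\delta$, both $\zeta=O(\sqrt{\log(N)/N})$ and $\zeta\le\gamma-L_d\epsilon$. This gives (3). ∎

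The proof of the duality gap bound is now complete. The remaining subsections concern the term $\Delta$.

### B.4 Proof of Proposition 3.2

*Proof.* We use domains that reduce contrast, and train only on mild reductions. Let $\mathcal X=[-1,1]$, let $X$ be uniform on $\{-1,1\}$, and let $Y=(1+X)/2$. Set $\mathcal E_{\rm all}=[0,1/2]$ and $G(x,e)=(1-e)x$. The sign of the input determines the label in every domain, so this is a pure covariate shift. Take

$$
\mathcal F=\mathcal A_\epsilon=\{f_t:0\le t\le1\},\qquad f_t(x)=\frac{1+tx}{2},\qquad \ell(p,y)=|p-y|,\qquad d(p,q)=|p-q|,
$$

together with $\gamma=1/100$, $\epsilon=1/200$, and $\mathcal E_{\rm train}=\{0,1/50\}$.

**Step 1: the hypotheses hold.** Conditions (i)–(iii) hold with $B=L_\ell=L_d=1$. Condition (v) holds under either reading, since the predictors and the losses are affine in $t$. Almost surely,

$$
R(f_t)=\hat R(f_t)=\frac{1-t}{2},\qquad \mathcal L^e(f_t)=\hat{\mathcal L}^e(f_t)=\frac{te}{2}.
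$$

Hence $P^\star(s)=\max\{0,\tfrac12-2s\}$, so $P^\star=1/2$ and (iv) holds with $L=2$. The predictor $f_0$ satisfies the strict feasibility condition of [1], since $\gamma':=\gamma-k\epsilon>0$.

**Step 2: the right side of (1).** At margin $\gamma'$, the multiplier with mass $2$ at $e=1/2$ makes the population Lagrangian identically $\frac12-2\gamma'$. Any multiplier of total mass $M$ has dual value at most $\frac12-M\gamma'$, as seen by evaluating at $f_0$. Therefore $\|\lambda^\star_{\rm pert}\|_{L^1}\le2$, and the first two terms of (1) sum to at most $2\gamma+3\epsilon=0.035$.

**Step 3: the left side of (1).** The predictor $f_1$ has zero empirical risk and satisfies both training constraints, so $\hat D\le0$. The choice $\lambda=0$ gives $\hat D\ge0$. Thus $P^\star-\hat D=1/2$. ∎

### B.5 Proof of Proposition 5.1

*Proof.* Proposition 4.2 gives the lower bound on $\hat D$. For the upper bound, let $s=\gamma-L_d\epsilon-\zeta\in[0,\gamma]$. Convexity of $P_{\rm tr}$ gives $P_{\rm tr}(s)\le P_{\rm tr}(\gamma)+\kappa(\gamma-s)$. By Proposition 4.1,

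$$
\hat D\le P_{\rm tr}(\gamma)+\kappa(L_d\epsilon+\zeta)+L_\ell\epsilon+\zeta\le P_{\rm tr}(\gamma)+(1+\kappa)(k\epsilon+\zeta).
$$

The final assertion follows from $P^\star\ge P^\star(\gamma)=P_{\rm tr}(\gamma)+\Delta$. ∎

### B.6 Proof of Theorem 5.2

*Proof.* We select one nearly worst domain for each predictor in a finite net.

**Step 1: choosing the domains.** Let $\mathcal C\subseteq\mathcal F$ be the convex hull of $\mathcal A_\epsilon$ and one invariant predictor. By the proof of Lemma A.1, $\mathcal A_\epsilon$ is totally bounded for $\|\cdot\|$. So is $\mathcal C$, because it is approximated by convex hulls of finite sets, which are compact. Choose $\eta>0$ with $L(1+2L_d)\eta\le L_\ell\epsilon$, and an $\eta$-net $g_1,\dots,g_n\in\mathcal C$. For each $i$, choose $e_i$ with

$$
\mathcal L^{e_i}(g_i)\ge\sup_{e\in\mathcal E_{\rm all}}\mathcal L^e(g_i)-\eta ,
$$

and set $\mathcal E_0=\{e_1,\dots,e_n\}$.

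**Step 2: controlling unseen constraints.** Let $\mathcal E_{\rm train}\supseteq\mathcal E_0$, and suppose $f\in\mathcal C$ has $\mathcal L^e(f)\le\gamma$ on $\mathcal E_{\rm train}$. Pick $i$ with $\|f-g_i\|\le\eta$. For every $e\in\mathcal E_{\rm all}$, (ii) gives

$$
\mathcal L^e(f)\le\mathcal L^e(g_i)+L_d\eta\le\mathcal L^{e_i}(g_i)+(1+L_d)\eta\le\gamma+(1+2L_d)\eta .
$$

By (iv) and the choice of $\eta$, it follows that $R(f)\ge P^\star-L\gamma-L_\ell\epsilon$.

**Step 3: bounding the dual.** The proof of Proposition 4.2 needs only that the class is convex and contains both $\mathcal A_\epsilon$ and an invariant predictor. It therefore applies with $\mathcal C$ in place of $\mathcal F$. Together with Step 2, it yields

$$
\hat D\ge P^\star-L\gamma-L_\ell\epsilon-(1+B/\gamma)\zeta .
$$

The upper bound in (2) and Lemma A.1 finish the proof. ∎
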